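# Online Diverse Recommendation to Users Who Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for diverse recommendation discount an item by what appears above it in the same list, but not by what the user saw earlier. We study a user who remembers. At each step, the agent shows one item or rests. The user recalls each past display with a known probability that decays with its age, and clicks according to the submodular gain in topic coverage over the recalled items. The benchmark is the best sequence of recommendations, of which a myopic agent can earn an arbitrarily small fraction.

We propose RestReplay, a wrapper around any no-regret bandit algorithm. Up to sublinear regret, it earns $1/3$ of the optimal clicks when memory is a sliding window. It earns a $(1-o(1))/\ln m$ fraction under every forgetting curve with memory length $m$. As $m\to\infty$, the first fraction is optimal, and so is the second for exponential and power-law forgetting. These lower bounds apply to all agents that evaluate the coverage function polynomially many times, even if they know the user's preferences. For a general curve, we identify a quantity that gives the optimal fraction asymptotically whenever it tends to zero, and guarantees a constant fraction when it is bounded away from zero.

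## 1 Introduction

Recommender systems diversify because users tire of a topic. Yue and Guestrin [24] modeled this by letting the attraction of an item be its gain in topic coverage over the items above it. Gupta et al. [11] combined that idea with the cascade model and proposed the learning algorithm CascadeLSB. In both models the user starts every list afresh. With a fixed catalog, the optimal agent therefore shows the same list forever.

Gupta et al. close by noting that recommendations may themselves change the user's preferences, and they suggest that online learning to rank can cope with this. We examine the question for the change that their own model implies: coverage lowers the appetite for a topic, and the effect outlasts the list. An item that earns a click now can then prevent later clicks. What fraction of the optimal clicks can an efficient agent earn?

The answer is no longer the familiar $1-1/e$. It depends on how abruptly the user forgets. Our contributions are the following.

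- We propose a *diverse feed model*, in which gains are measured against a decaying memory. The agent knows the forgetting curve and may rest.
- We propose RestReplay. It attains the fraction $1/3$ for sliding windows. For any curve, it attains every fraction below $\kappa/(1+2\kappa)$, where the *yield* $\kappa$ depends only on the curve. Its regret is that of the underlying bandit algorithm plus a sublinear term.
- We prove lower bounds for agents with polynomially many evaluations of the coverage function. For long memories, no such agent exceeds $1/3+o(1)$. When $\kappa\to0$, none exceeds $(1+o(1))\kappa$.
- We compute $\kappa$ asymptotically for log-convex curves, and up to a constant factor for log-concave curves. In both cases the algorithm is explicit and runs in polynomial time.
- We show that, unless NP = RP, exponential forgetting rules out a constant fraction in polynomial time even for the explicit coverage function of [11]. We also extend our algorithm to cascading lists, at the cost of a factor of two.

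Section 2 gives background. Sections 3 and 4 define the model and the learning problem. Section 5 presents the algorithm, and Section 6 states its guarantees and the lower bounds. Section 7 reviews related work and Section 8 concludes. Proofs are in the appendices. We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$.

## 2 Background

Let $E=[L]$ be a set of items. The *topic coverage* $c(S)\in[0,1]^d$ has monotone and submodular entries, with $c(\emptyset)=0$. The *preferences* $\theta^*$ are a distribution over the $d$ topics. Let
$$g(S)=\langle c(S),\theta^*\rangle,\qquad g(e\mid S)=g(S\cup\{e\})-g(S).$$
For a distribution $q$ on $E$, let $g(q\mid S)=\sum_e q(e)g(e\mid S)$. We use the standard inequality [20]
$$g(A)\le g(S)+\sum_{e\in A}g(e\mid S).\tag{1}$$
The experiments in [11] use *probabilistic coverage*, $c_j(S)=1-\prod_{e\in S}(1-\bar w(e,j))$.

In the model of [24], the user examines a whole list and clicks on item $a_k$ with probability $g(a_k\mid\{a_1,\dots,a_{k-1}\})$. In the diverse cascade model [11], the attraction probabilities are the same, but the user stops at the first click.

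## 3 Diverse Feed Model

### 3.1 Click Model

A *feed* is a sequence $a_1,\dots,a_n\in E\cup\{\bot\}$. The symbol $\bot$ is a *rest*: an empty position, or content that covers no topic. We set $g(\bot\mid S)=0$. Any other step is a *display*.

A *forgetting curve* is a nonincreasing, nonnegative and summable sequence $\rho$ with $\rho(0)=1$. Its *memory length* is $m=\sum_{s\ge0}\rho(s)$. The *window* of length $m$ is the curve $\rho(s)=\mathbb 1\{s<m\}$.

At step $t$, the user recalls each earlier display $s$ with probability $\rho(t-s)$, independently over $s$ and $t$. Let $M_t$ be the set of recalled items. The user clicks on $a_t$ with probability $g(a_t\mid M_t)$. Given the earlier feed, item $e$ would therefore be clicked with probability
$$r_t(e)=\langle x_t(e),\theta^*\rangle,\qquad x_t(e)=\mathbb E\big[c(M_t\cup\{e\})-c(M_t)\mid a_1,\dots,a_{t-1}\big].$$
For probabilistic coverage, let $p_e$ be the probability that $e\in M_t$. Then
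$$x_t(e)_j=(1-p_e)\,\bar w(e,j)\prod_{e'\ne e}\big(1-p_{e'}\bar w(e',j)\big).$$
Thus past recommendations temporarily scale down the preference for each topic.

### 3.2 Optimal Feed

Let $\mathrm{OPT}(n)=\max_{a_1,\dots,a_n}\sum_t r_t(a_t)$. No adaptive agent earns more clicks in expectation.

Myopic recommendation can be arbitrarily far from optimal. Take a window of length $m\ge2$ and $m$ items. Each item covers a common topic of weight $1-\varepsilon$ and a private topic of weight $\varepsilon/m$. Some item always has a positive gain, so the myopic agent never rests, and it earns at most $1+\varepsilon n/m$ clicks. Showing one item every $m$ steps earns at least $(1-\varepsilon)n/m$.

The agent must therefore decide when to show items. A *rhythm* is a stationary random sequence $u\in\{0,1\}^{\mathbb Z}$, in which a one marks a display. Mixtures of rhythms are rhythms, and so are periodic sequences with a uniformly random shift. The *load* $N_t$ is the number of earlier displays that are recalled at step $t$. Define
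$$Y_k(u)=\frac mk\,\mathbb P(u_0=1,\ N_0<k),\qquad \kappa_u=\min_{1\le k\le m}Y_k(u),\qquad \kappa=\sup_u\kappa_u,$$
where $k$ is an integer. We call $\kappa_u$ the *yield* of the rhythm and $\kappa$ the yield of the curve.

The quantity $Y_k(u)/m$ is the click rate of fresh items on a topic that $k$ items saturate. A rhythm with a high yield serves all saturation levels at once.

**Theorem 1.** *The following hold as $m\to\infty$, uniformly over curves.*

*(a) For every curve, $\kappa\ge(1-o(1))/\ln m$.*

*(b) If $\rho$ is positive and log-convex, then $\kappa=(1+o(1))/\ln m$.*

*(c) If $\rho$ is log-concave, then $\kappa=\Theta(m/W)$, where $W$ is the first age with $\rho(W)\le1/(4m)$.*

*Proof.* See Appendix A. ∎

The rhythm for (a) and (b) draws a rate $p$ log-uniformly from $[1/(m\ln m),1]$, and then displays independently with probability $p$. The rhythm for (c) alternates $\lfloor m\rfloor$ displays with $W$ rests.

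## 4 Diverse Feed Bandit

The learning agent knows $E$, $\rho$ and $n$. It observes clicks, but neither $\theta^*$ nor the recalled sets. Its *$\gamma$-scaled regret* is
$$R^\gamma(n)=\gamma\,\mathrm{OPT}(n)-\mathbb E\sum_{t=1}^n r_t(a_t).$$
The optimal feed is evaluated under the memory that it would itself create, so this is a policy regret [3].

Ordinary bandit algorithms control a different quantity, the *external regret*
$$\mathrm{Reg}(n)=\max_{e\in E}\ \mathbb E\sum_{t=1}^n\big(r_t(e)-r_t(a_t)\big).$$
We use two known bounds. Both allow $r_t$ to depend on the past.

- Exp3 has $\mathrm{Reg}(n)\le\sqrt{2nL\ln L}$ [6, Theorem 3.1]. It does not need to know $c$.
- The optimistic linear bandit algorithm with features $x_t(e)$ has $\mathrm{Reg}(n)=\tilde O(d\sqrt n)$ [1]. This is CascadeLSB with lists of length one. The features can be computed exactly for windows and for probabilistic coverage.

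Finally, we define the cost of clearing the memory once:
$$\tau(n)=\min_{T\ge1}\Big\{T+n\sum_{s\ge T}\rho(s)\Big\}.$$
Throughout, $T$ is a minimizing integer and $\delta=\sum_{s\ge T}\rho(s)$. Since $\rho$ is summable, $\tau(n)=o(n)$.

## 5 Algorithm RestReplay

The inputs are a base bandit algorithm and a rhythm $u$ with $\kappa_u>0$. The *window variant* needs no rhythm.

**Algorithm 1 (RestReplay).**

1. Set $\beta=\kappa_u/(1+\kappa_u)$, or $\beta=1/2$ in the window variant. Set $\gamma=\beta/(1+\beta)$ and $n_1=\lceil\gamma n\rceil$.
2. *Learn.* Run the base algorithm on $E$ for $n_1$ steps, with clicks as rewards.
3. *Rest* for $T$ steps.
4. *Replay* until step $n$.
   - In general, let $q$ be the empirical distribution of $a_1,\dots,a_{n_1}$. With probability $\beta$, follow the all-ones rhythm, and otherwise follow $u$. Fill each display with an independent draw from $q$.
   - In the window variant, draw $t\in[n_1]$ uniformly. The feed determines $M_t$. Repeat a cycle of $2m$ steps that shows the items of $M_t$ consecutively and then rests.

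Any positive lower bound on $\kappa_u$ may be used in its place.

The idea is that a no-regret agent falls short of the optimum only to the extent that the user's memory already covers valuable topics. The replay stage lets that coverage be forgotten and earns it again. It does not need to know which topics are involved.

## 6 Analysis

### 6.1 Upper Bound

**Theorem 2.** *For any coverage, preferences and forgetting curve, RestReplay satisfies*
$$R^\gamma(n)\le\mathrm{Reg}(n_1)+2\tau(n)+3,\qquad\gamma=\frac{\kappa_u}{1+2\kappa_u}.$$
*For a window of any length, the window variant satisfies the same bound with $\gamma=1/3$.*

*Proof.* See Appendix B. ∎

For windows, the regret is thus $\tilde O(d\sqrt n+m)$ with features and $O(\sqrt{nL\ln L}+m)$ without them.

### 6.2 Lower Bounds

We now give the agent $\theta^*$ and unlimited computation. We limit only the horizon and the number of sets at which it evaluates $c$.

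**Theorem 3.** *For every integer $b\ge1$ and every $\zeta>0$, there are $m_0$ and $\kappa_0>0$ with the following property. Take any curve with $m\ge m_0$, any $n$ with $\tau(n)\le n/m$, and any $L\ge m^9$. Take any randomized agent that evaluates $c$ at most $Q$ times, where $Q+2n\le L^b$.*

*(a) On some instance, its expected number of clicks is at most $(1/3+\zeta)\,\mathrm{OPT}(n)$.*

*(b) If $\kappa\le\kappa_0$, then on some instance it is at most $(1+\zeta)\,\kappa\,\mathrm{OPT}(n)$.*

*These instances have $d=1$ and $\mathrm{OPT}(n)\ge n/(2m)$.*

*Proof.* See Appendix C. ∎

At any larger fraction, the regret is therefore linear over polynomial horizons of arbitrary degree. Theorems 1–3 give the following optimal fractions, for fixed $p$ and $m\to\infty$.

| Forgetting curve $\rho(s)$ | $\tau(n)$ | Optimal fraction |
|---|---|---|
| Window, $\mathbb 1\{s<m\}$ | at most $m$ | $1/3+o(1)$ |
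| $\exp(-(s/\sigma)^p)$ with $p>1$ | $O(m\ln n)$ | $\Theta((\ln m)^{-1/p})$ |
| Exponential, $(1-1/m)^s$ | $O(m\ln n)$ | $(1+o(1))/\ln m$ |
| Power law, $(1+s/\sigma)^{-p}$ with $p>1$ | $O(mn^{1/p})$ | $(1+o(1))/\ln m$ |

Asymptotically, the window is the easiest of all curves, and log-convex curves are the hardest.

Theorem 3 uses general submodular functions. The separation between windows and exponential forgetting persists for explicit instances.

**Theorem 4.** *Fix $\gamma,\alpha>0$. Unless NP = RP, no polynomial-time agent has $R^\gamma(n)\le\mathrm{poly}(L,d,m)\,n^{1-\alpha}$ on all instances with probabilistic coverage and exponential forgetting. This holds even if the agent is given $\bar w$ and $\theta^*$.*

*Proof.* See Appendix D. ∎

### 6.3 Cascading Lists

Suppose now that each step shows a list $A_t\in(E\cup\{\bot\})^K$. Every item entry, examined or not, is a display that is later recalled according to $\rho$. Position $k$ attracts with probability $g(a_{t,k}\mid M_t\cup\{a_{t,1},\dots,a_{t,k-1}\})$, and the user stops at the first click. This is the click model of [11] with memory added. Here $\mathrm{OPT}(n)$ is taken over sequences of lists.

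Let $\rho_K(i)=\rho(\lfloor i/K\rfloor)$, a curve with memory length $Km$. In the learning stage, we run one copy of Exp3 per position, as in ranked bandits [22]. In the replay stage, we treat consecutive positions as a feed with curve $\rho_K$.

**Theorem 5.** *Let $\gamma$ be the fraction in Theorem 2 for the curve $\rho_K$. Then*
$$R^{\gamma/2}(n)\le K\sqrt{nL\ln L}+K\tau(n)+2.$$

*Proof.* See Appendix E. ∎

This gives the fraction $1/6$ for windows and $\Omega(1/\log(2Km))$ for every curve.

## 7 Related Work

Online learning of diverse lists was studied in [22, 24, 11], always without memory between steps. Kleinberg, Ryu and Tardos [14] study order-dependent diversity within one list. Sliding-window submodular maximization [10] selects a subset of an externally given stream, whereas our agent designs the stream.

Many bandit models let past actions affect rewards. In recharging [15], rebounding [16], congested [4] and tallying bandits [17], the reward of an arm depends on past plays of that same arm. Papadigenopoulos and Caramanis [21] attain $1-1/e$ for submodular rewards when playing an arm blocks only that arm. Clerici et al. [7] allow effects across arms within a window, but must optimize over whole blocks of actions. Agarwal and Brown [2] study preferences that adapt to past choices, with a different benchmark. We are not aware of earlier approximation thresholds for submodular gains against a decaying memory.

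Several of our tools are borrowed. No-regret play substitutes for local optimality in [5], and Ross et al. [23] fill lists from a single learned distribution. The random display rate adapts the approximation algorithm for Unique Coverage [9]. Hiding a good set in a symmetric function follows [19, 18]. Sliding windows have also been used heuristically to diversify long feeds [8].

## 8 Conclusions and Future Work

When diversity extends across time, learning which items attract the user is not enough, and the agent must also rest. One round of learning followed by a well-timed replay attains the asymptotically optimal fraction for windows and for log-convex forgetting.

Several questions remain open. For arbitrary curves, we do not know how to compute a near-optimal rhythm efficiently. We have not determined the exact constant for other curves of constant yield, for lists, or for windows with probabilistic coverage. We also assume that the forgetting curve is known and is the same for all items.

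## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] A. Agarwal, W. Brown. Diversified recommendations for agents with adaptive preferences. NeurIPS, 2022.

[3] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.

[4] P. Awasthi, K. Bhatia, S. Gollapudi, K. Kollias. Congested bandits: optimal routing via short-term resets. ICML, 2022.

[5] A. Blum, M. Hajiaghayi, K. Ligett, A. Roth. Regret minimization and the price of total anarchy. STOC, 2008.

[6] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning, 2012.

[7] G. Clerici, P. Laforgue, N. Cesa-Bianchi. Linear bandits with memory. TMLR, 2024.

[8] L. Chen, G. Zhang, E. Zhou. Fast greedy MAP inference for determinantal point process to improve recommendation diversity. NeurIPS, 2018.

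[9] E. Demaine, U. Feige, M. Hajiaghayi, M. Salavatipour. Combination can be hard: approximability of the unique coverage problem. SIAM J. Computing, 2008.

[10] A. Epasto, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Submodular optimization over sliding windows. WWW, 2017.

[11] P. Gupta, G. Hiranandani, H. Singh, B. Kveton, Z. Wen, I. A. Burhanuddin. Online diverse learning to rank from partial-click feedback. arXiv:1811.00911, 2018.

[12] V. Guruswami, E. Lee. Nearly optimal NP-hardness of unique coverage. SIAM J. Computing, 2017.

[13] T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. Mathematische Zeitschrift, 1928.

[14] J. Kleinberg, E. Ryu, É. Tardos. Ordered submodularity and its applications to diversifying recommendations. arXiv:2203.00233, 2022.

[15] R. Kleinberg, N. Immorlica. Recharging bandits. FOCS, 2018.

[16] L. Leqi, F. Kılınç-Karzan, Z. Lipton, A. Montgomery. Rebounding bandits for modeling satiation effects. NeurIPS, 2021.

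[17] D. Malik, Y. Li, A. Singh. Complete policy regret bounds for tallying bandits. COLT, 2022.

[18] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.

[19] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Mathematics of Operations Research, 1978.

[20] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

[21] O. Papadigenopoulos, C. Caramanis. Recurrent submodular welfare and matroid blocking semi-bandits. NeurIPS, 2021.

[22] F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.

[23] S. Ross, J. Zhou, Y. Yue, D. Dey, J. A. Bagnell. Learning policies for contextual submodular prediction. ICML, 2013.

[24] Y. Yue, C. Guestrin. Linear submodular bandits and their application to diversified retrieval. NeurIPS, 2011.

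## A Proof for Yield of Forgetting Curves

For a rhythm $u$, let $\lambda_t=\sum_{s\ge0}\rho(s)u_{t-s}$. Given $u$, the load $N_0$ is a sum of independent Bernoulli variables, with mean $\lambda_0-1$ if $u_0=1$. In that case,
$$\mathbb E\Big[\frac1{N_0+2}\,\Big|\,u\Big]=\int_0^1x\,\mathbb E[x^{N_0}\mid u]\,dx\le\int_0^1\exp(-\lambda_0(1-x))\,dx\le\frac1{\lambda_0}.\tag{2}$$
Expressions with a factor $u_0$ are taken to be zero when $u_0=0$. Let $N^*$ be the load of the all-ones rhythm. It has mean $m-1$ and variance at most $m$.

**Part (a).** Let $p_0=1/(m\ln m)$. Draw $p$ with density $1/(p\ln(1/p_0))$ on $[p_0,1]$, and display independently with probability $p$. The load is then distributed as $\mathrm{Bin}(N^*,p)$.

For any $N$, we have $\int_0^1\mathbb P(\mathrm{Bin}(N,p)<k)\,dp=k/\max\{k,N+1\}$. For $k\le m$, we also have $\mathbb E\max\{k,N^*+1\}\le m+\sqrt m$. By Jensen's inequality,
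$$Y_k(u)\ge\frac1{\ln(1/p_0)}\Big(\frac m{m+\sqrt m}-mp_0\Big)=\frac{1-o(1)}{\ln m}.$$

**Part (b).** Since $\sum_{k>j}\frac1{(k+1)(k+2)}=\frac1{j+2}$, inequality (2) gives, for every curve and rhythm,
$$\kappa_u\sum_{k\le m}\frac k{(k+1)(k+2)}\le m\,\mathbb E\frac{u_0}{N_0+2}\le m\,\mathbb E\frac{u_0}{\lambda_0}.\tag{3}$$
The sum on the left is $\ln m-O(1)$. It suffices to prove that log-convex curves satisfy
$$\mathbb E[u_0/\lambda_0]\le1/m.\tag{4}$$

Kaluza's theorem [13] states that if $\rho$ is positive and log-convex with $\rho(0)=1$, then $1/\sum_s\rho(s)x^s=1-\sum_{i\ge1}\nu_ix^i$ with all $\nu_i\ge0$. Hence $\sum_i\nu_i=1-1/m$ and $\lambda_0=u_0+\sum_i\nu_i\lambda_{-i}$. For any $a>0$, the inequality $1-x\le-\ln x$ gives
$$\frac{u_0}{\lambda_0+a}=\frac{\lambda_0/m+\sum_i\nu_i(\lambda_0-\lambda_{-i})}{\lambda_0+a}\le\frac1m+\sum_i\nu_i\ln\frac{\lambda_0+a}{\lambda_{-i}+a}.$$
The logarithms are uniformly bounded, and have mean zero by stationarity. Taking expectations and letting $a\to0$ proves (4).

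**Part (c).** Log-concavity gives $\rho(W+s)\le\rho(W)\rho(s)$, so $\sum_{s\ge W}\rho(s)\le1/4$. It follows that $W\ge m-1/4$, and hence $W\ge\lfloor m\rfloor$.

Alternate $\lfloor m\rfloor$ displays with $W$ rests. At each of the first $k$ displays of a period, no earlier period is recalled with probability at least $3/4$, and then the load is below $k$. Thus $\kappa\ge3m/(8W)$.

For the upper bound, let $x=(4m)^{-1/(W-1)}$. Log-concavity gives $\rho(s)\ge x^s$ for $s<W$. Therefore $m\ge(1-x^W)/(1-x)$. Together with $x^W\le1/(4m)$, this gives $x^W/(1-x)\le1/3$.

Let $\lambda_0'=\sum_sx^su_{-s}$. When $u_0=1$, we have $\lambda_0'\le\lambda_0+1/3\le\frac43\lambda_0$. Applying (4) to the curve $x^s$ gives
$$\mathbb E\frac{u_0}{\lambda_0}\le\frac43(1-x)\le\frac{4\ln(4m)}{3(W-1)}.$$
Now (3) gives $\kappa=O(m/W)$. ∎

## B Proof for Regret Bound

For a fixed feed, we couple the recalled sets as follows. Give each display $s$ an independent *lifetime* $\ell_s$ with $\mathbb P(\ell_s\ge i)=\rho(i)$. Call it *alive* at step $t\ge s$ if $\ell_s\ge t-s$. The items of the earlier displays alive at $t$ form a set with the law of $M_t$, so the coupling preserves every $r_t$.

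**Lemma 1.** *Fix a feed and $I\subseteq[t]$. Let $A$ be the set of items of the displays in $I$ that are alive at $t$. Then*
$$\mathbb E\,g(A)\ge\sum_{s\in I}\rho(t-s)\,r_s(a_s).$$

*Proof.* Add the alive displays in chronological order. Those added before display $s$ were also alive at step $s$, so their items lie in $M_s$. By submodularity,
$$g(A)\ge\sum_{s\in I}\mathbb 1\{\ell_s\ge t-s\}\,g(a_s\mid M_s).$$
The lifetime $\ell_s$ is independent of $M_s$. ∎

**Lemma 2.** *Let $v=(1-\delta/m)\,\mathrm{OPT}(n)/(n+T)$. There is a distribution $q^*$ on $E$ such that*
$$g(q^*\mid S)+g(S)/m\ge v\qquad\text{for all }S\subseteq E.$$
*In particular, $\mathrm{OPT}(n)\le(n+T)/(m-\delta)$.*

*Proof.* Take an optimal feed $o_1,\dots,o_n$, followed by rests. For $t<n+T$, let $O_t$ contain the items of the displays in $(t-T,t]$ that are alive at $t$. Since $\sum_{i<T}\rho(i)=m-\delta$, Lemma 1 and (1) give
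$$(m-\delta)\,\mathrm{OPT}(n)\le\sum_t\mathbb E\,g(O_t)\le(n+T)\,g(S)+m\sum_{s\le n}g(o_s\mid S).$$
Let $q^*$ be the empirical distribution of $o_1,\dots,o_n$, with rests replaced by any item, and divide by $m(n+T)$. The last claim is the case $S=E$. ∎

We now prove Theorem 2. We may assume $\delta<1$, since otherwise $\tau(n)>n$.

**Learning stage.** Let $G=\frac1{n_1}\sum_{t\le n_1}\bar g_t$, where $\bar g_t$ is the expectation of $g(M_t)$ given $a_1,\dots,a_{t-1}$. By Lemma 2, $\sum_eq^*(e)r_t(e)\ge v-\bar g_t/m$. So the expected number of clicks in this stage is at least
$$n_1\big(v-\mathbb EG/m\big)-\mathrm{Reg}(n_1).\tag{5}$$

**Replay stage.** Condition on the learning stage. Applying (1) to $M_t$ and averaging over $t$ gives
$$G\le g(S)+m\,g(q\mid S)\qquad\text{for all }S.\tag{6}$$
Let $\phi(j)$ be the expected value of $g$ on $j$ independent draws from $q$, and let $h(j)=\phi(j+1)-\phi(j)$. The function $h$ is nonnegative and nonincreasing. By (6), $G\le\phi(j)+mh(j)$ for every $j$.

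At any replay step, no display from the learning stage is recalled with probability at least $1-\delta$, independently of the other recalls. The load from the replay stage is at most the stationary load. Hence a step under a rhythm $u'$ earns at least $(1-\delta)\,\mathbb E[u_0'h(N_0)]$.

Let $\bar k=\lfloor m\rfloor\ge\mathbb EN^*$. For the all-ones rhythm, concavity of $\phi$ gives
$$\mathbb E\,h(N^*)\ge\big(G-\phi(\bar k)\big)/m.$$
For the rhythm $u$, set $z_k=h(k-1)-h(k)$ for $k<\bar k$, and $z_{\bar k}=h(\bar k-1)$. Then $h(j)\ge\sum_{k\le\bar k}z_k\mathbb 1\{j<k\}$ and $\sum_kkz_k=\phi(\bar k)$. Therefore
$$\mathbb E[u_0h(N_0)]\ge\sum_{k\le\bar k}\frac{kz_k}m\,Y_k(u)\ge\frac{\kappa_u\phi(\bar k)}m.$$
Since $(1-\beta)\kappa_u=\beta$, the mixture of the two rhythms earns at least $(1-\delta)\beta G/m$ per step.

In the window variant, $\delta=0$ and each complete cycle earns exactly $g(M_t)$ in expectation. Averaged over $t$, this is $G/(2m)=\beta G/m$ per step. An incomplete cycle loses at most one click.

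**Total.** Let $n_2=(n-n_1-T)_+$ be the number of replay steps. Since $\beta(1-\gamma)=\gamma$, we have $\beta n_2\ge n_1-2-T$. As $G/m\le1$, the replay stage earns at least $n_1\mathbb EG/m-\tau(n)-3$. Adding (5) cancels $G$. Finally, $\mathrm{OPT}(n)\le n$ gives $n_1v\ge\gamma\,\mathrm{OPT}(n)-\tau(n)$. ∎

## C Proof for Lower Bound

We bound the value of every feed under a function of $|S|$ alone, and then hide a much better feed inside that function. Throughout, $m$ is large, $\tau(n)\le n/m$, and constants in $O(\cdot)$ are absolute. Thus $T\le n/m$ and $\delta\le1/m$. By Lemma 2, $\mathrm{OPT}(n)\le n/(m-1)$ on every instance.

### C.1 Reduction to Rhythms

A feed may repeat items, which the definition of $Y_k$ ignores. The first lemma shows that repetition gains little.

**Lemma 3.** *Let $0<\varepsilon\le1/16$. For every feed there is a rhythm $u$ with the following property. For all $k\ge\varepsilon^{-3}$, the expected number of clicks of the feed under $g(S)=\min\{|S|,k\}/k$ is at most*
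$$\frac nm\Big(\frac{1+1/m}{1-4\varepsilon}\,Y_k(u)+O(\varepsilon)\Big).$$

*Proof.* Let $\alpha_t=\mathbb P(a_t\notin M_t)$ for displays, and $\alpha_t=0$ for rests. Let $X_t=|M_t\setminus\{a_t\}|$ and $\mu_t=\mathbb EX_t$. Distinct items are recalled independently, so the expected number of clicks is $\frac1k\sum_t\alpha_t\mathbb P(X_t<k)$. Lemma 1, applied to the function $|S|/L$, gives
$$\sum_{s<t}\rho(t-s)\alpha_s\le\mathbb E|M_t|\le\mu_t+1.$$

Build $u$ from independent blocks of length $n+T$, with a uniformly random shift. In each block, step $t\le n$ is a display independently with probability $(1-3\varepsilon)\alpha_t$, and the last $T$ steps are rests.

First consider steps with $\mu_t\le(1+\varepsilon)k$. The load of $u$ at such a step is a sum of independent Bernoulli variables, with mean at most $(1-3\varepsilon)(\mu_t+1)+\delta\le(1-\varepsilon)k$. By Chebyshev's inequality, it is below $k$ with probability at least $1-\varepsilon$. Hence
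$$\frac1k\sum_{t:\,\mu_t\le(1+\varepsilon)k}\alpha_t\le\frac{n+T}{m(1-4\varepsilon)}\,Y_k(u).$$

For the other steps, $k<(1-\varepsilon/2)\mu_t$. The Chernoff bound and $\varepsilon^2\ge1/(\varepsilon k)$ give
$$\mathbb P(X_t<k)\le\exp(-\varepsilon^2\mu_t/8)\le\exp\big(2-1/(8\varepsilon)\big)\exp(-2\mu_t/k).$$
The first factor is $O(\varepsilon)$. By Jensen's inequality,
$$\frac1k\sum_t\alpha_t\exp(-2\mu_t/k)\le\frac1k\sum_t\alpha_t\,\mathbb E(1-1/k)^{X_t}.$$
The right side is the value of the same feed under the submodular function $1-(1-1/k)^{|S|}$. It is therefore at most $n/(m-1)$. ∎

### C.2 Hidden Feed

For a function $\psi$ on the nonnegative integers, write $\psi'(j)=\psi(j+1)-\psi(j)$.

**Lemma 4.** *Let $0<\varepsilon\le1/16$ and $J=\lceil2b/\varepsilon^3\rceil$. Let $\psi$ be concave and nondecreasing, with $\psi(0)=0$. Suppose that*

*(i) $\psi$ is linear on $\{0,\dots,J\}$, and $\psi(j)=1$ for $j\ge3m$;*

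*(ii) $m\psi'(j)\ge1-\psi(j)$ for all $j$;*

*(iii) $m\,\mathbb E[u_0\psi'(N_0)]\le V$ for all rhythms $u$, where $V\le1$.*

*Then every agent as in Theorem 3 earns at most $(V+O(\varepsilon+m^{-1/4}))\,\mathrm{OPT}(n)$ on some instance with $d=1$ and $\mathrm{OPT}(n)\ge n/(2m)$.*

*Proof.* Let $g_0(S)=\psi(|S|)$. By (i), $\psi$ is a convex combination $\sum_{k\ge J}y_k\min\{j,k\}/k$. By (iii), $\sum_ky_kY_k(u)\le V$. Lemma 3 now shows that every feed, and hence every agent, earns at most $\frac nm(V+O(\varepsilon+1/m))$ under $g_0$.

*Construction.* Let $H\subseteq E$ be a uniformly random set of size $\lceil m^2\rceil$, and let $D=\lceil m+m^{3/4}\rceil$. For $S\subseteq E$, put $z=(|S\cap H|-2b)_+$ and $y=|S|-z$. Define
$$g_H(S)=1-(1-\psi(y))(1-z/D)_+.$$
Adding a new item increases exactly one of $y$ and $z$ by one. The gain is $\psi'(y)(1-z/D)_+$ in the first case, and $(1-\psi(y))\mathbb 1\{z<D\}/D$ in the second. Both expressions are nonnegative and nonincreasing in $S$.

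As $S$ grows, an item can pass only from the first case to the second, and this requires that it lies in $H$. While such an item is in the first case, $z=0$, so its gain is $\psi'(y)\ge(1-\psi(y))/D$ by (ii). Thus $g_H$ is monotone and submodular. It takes values in $[0,1]$, and $g_H(\emptyset)=0$.

*Optimal feed.* Show independent uniform items of $H$ at every step. Whenever $a_t\notin M_t$ and $|M_t|<D$, the gain is at least $(1-\psi(2b))/D$. By (i), $\psi(2b)\le2b/J\le\varepsilon$. Moreover, $\mathbb P(a_t\in M_t)\le1/m$, and $\mathbb P(|M_t|\ge D)\le m^{-1/2}$ by Chebyshev's inequality. So for every $H$,
$$\mathrm{OPT}(n)\ge\frac nm(1-\varepsilon)\big(1-O(m^{-1/4})\big).$$

*Indistinguishability.* Fix a set $S$. If $|S|\ge3m+|H|$, then $g_H(S)=g_0(S)=1$. Otherwise, the two functions can differ only if $|S\cap H|>2b$. This has probability at most
$$(|S||H|/L)^{2b+1}\le(4m^4/L)^{2b+1}\le L^{-b-1/2}.$$

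Run the agent on $g_0$ and on $g_H$ with the same randomness for the agent, the recalls and the clicks. The run on $g_0$ is independent of $H$. It uses at most $Q+2n\le L^b$ function values, counting those that generate the clicks. The two runs therefore coincide except with probability $L^{-1/2}\le m^{-4}$. So for some $H$, the agent earns at most $nm^{-4}$ more under $g_H$ than under $g_0$. ∎

### C.3 Proof of Theorem 3(a)

The constant $1/3$ comes from the following inequality, which limits how much a rest can benefit later displays.

**Lemma 5.** *For every curve and every rhythm, $\mathbb E\big[u_0\big(1+\ln(m/\lambda_0)\big)\big]\le1$.*

*Proof.* Fix an integer $w\ge1$. Let $Z_t$ be the number of zeros among $u_{t-w+1},\dots,u_{t-1}$, and let $\Phi(z)=\sum_{i=w-z}^{w-1}1/i$. We first show that every sequence with finitely many zeros satisfies
$$\sum_{t:\,u_t=1}\Phi(Z_t)\le\#\{t:u_t=0\}.\tag{7}$$

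Start from the all-ones sequence and create the zeros from left to right. Suppose that position $t$ becomes a zero, and let $z=Z_t$. The sum loses the term $\Phi(z)$. For $i\in[w-1]$, we had $Z_{t+i}\le\min\{z,w-1-i\}$ before the change. So the term at $t+i$ grows by at most $1/\max\{w-1-z,i\}$. The indices $i\le w-1-z$ contribute at most $1$ in total, and the others contribute at most $\Phi(z)$. The net increase is at most $1$, which proves (7).

Apply (7) to a rhythm restricted to a long interval, with ones outside it. Take expectations, divide by the length, and let the length grow. This gives $\mathbb E[u_0\Phi(Z_0)]\le\mathbb E[1-u_0]$.

Let $C_w=\sum_{s<w}u_{-s}$. When $u_0=1$, we have $C_w=w-Z_0$ and $\Phi(Z_0)\ge\ln(w/C_w)$. Hence
$$\mathbb E\big[u_0\big(1+\ln(w/C_w)\big)\big]\le1.$$
Finally, let $\pi_w=w(\rho(w-1)-\rho(w))/m$. These weights are nonnegative and sum to one, and $\lambda_0/m=\sum_w\pi_wC_w/w$. Convexity of $-\ln$ completes the proof. ∎

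Define $f(x)=1+(\ln(1/x))_+$ and $F(x)=\int_0^xf$. We claim that
$$f(x)+F(x)\ge3\qquad\text{for all }x>0.\tag{8}$$
Indeed, the sum equals $3$ at $x=1$ and increases beyond it. On $(0,1)$, its derivative is $1+\ln(1/x)-1/x\le0$.

Fix $\varepsilon$, take $J$ from Lemma 4, and let $m\to\infty$. Put
$$x_j=\frac{\max\{j,J\}+2}m,\qquad a=\frac1{3-F(x_0)},\qquad\Psi(j)=\frac am\sum_{i<j}f(x_i),\qquad\psi=\min\{1,\Psi\}.$$
Then $\psi$ is concave, $a\ge1/3$, and $a\to1/3$. Condition (i) holds because $f\ge1$ and $\Psi(J)\to0$.

Since $f$ is nonincreasing, $\Psi(j)\ge a(F(x_j)-F(x_0))$. By (8), $af(x_j)+\Psi(j)\ge1$. As $\psi'(j)=\min\{af(x_j)/m,\ 1-\psi(j)\}$, condition (ii) follows.

For (iii), note that $m\psi'(j)\le af((j+2)/m)$ and $f(x)\le1+\ln(1/x)+(x-1)_+$. Given $u$ with $u_0=1$, Jensen's inequality and (2) give
$$\mathbb E\Big[f\Big(\frac{N_0+2}m\Big)\,\Big|\,u\Big]\le1+\ln\frac m{\lambda_0}+\frac{\sqrt m+1}m.$$
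By Lemma 5, condition (iii) holds with $V=a(1+2/\sqrt m)$, which tends to $1/3$. Apply Lemma 4 with $\varepsilon$ small in terms of $\zeta$. ∎

### C.4 Proof of Theorem 3(b)

The vectors $(Y_k(u))_{k\le m}$ form a convex set. This set is disjoint from the open convex set of vectors whose entries all exceed $\kappa$. By separation, there is a probability vector $y$ such that
$$\sum_{k\le m}y_kY_k(u)\le\kappa\qquad\text{for all rhythms }u.\tag{9}$$

We next show that $y$ puts little weight on small $k$. For any $J\ge1$, draw $i$ uniformly from $\{0,\dots,\lfloor\log_2\min\{J,m\}\rfloor\}$, and display independently with probability $2^i/(2m)$. If $2^i\le k<2^{i+1}$, the load is below $k$ with probability at least $1/2$ by Markov's inequality. So this rhythm satisfies
$$Y_k(u)\ge\frac1{8\log_2(2J)}\qquad\text{for all }k\le\min\{J,m\}.$$
By (9), $\xi:=\sum_{k\le J}y_k\le8\kappa\log_2(2J)$. Taking $J=m$ also shows that $\kappa\ge1/(8\log_2(2m))$. Hence $m^{-1/4}=o(\kappa)$ as $\kappa\to0$.

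Now let $\varepsilon=\kappa^2$ and take $J$ from Lemma 4. For fixed $b$, we have $\xi\to0$ as $\kappa\to0$. Define
$$\psi(j)=\frac1{1-\xi}\sum_{J<k\le m}y_k\frac{\min\{j,k\}}k.$$
Condition (i) is immediate. Condition (ii) holds because $\psi$ is concave and reaches $1$ by $j=\lfloor m\rfloor$. By (9), condition (iii) holds with $V=\kappa/(1-\xi)$. Lemma 4 bounds the fraction by
$$\frac\kappa{1-\xi}+O(\kappa^2+m^{-1/4})=(1+o(1))\kappa.\qquad∎$$

## D Proof for Computational Hardness

An instance of Unique Coverage consists of $L$ sets that together cover $d$ elements. For a subfamily $S$, let $U(S)$ be the fraction of elements that lie in exactly one of its sets. The maximum satisfies $U^*\ge1/d$. It is NP-hard to approximate $U^*$ within any constant factor [12].

Treat the sets as items and the elements as topics, with $\bar w\in\{0,1\}$ and uniform $\theta^*$. Let $m=\lceil\max\{L,2,16d/\gamma\}\rceil$ and $\rho(s)=(1-1/m)^s$.

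Consider the random feed that, independently at each step, shows each item of an optimal subfamily with probability $1/m$ and otherwise rests. A given item is not recalled with probability at least $\prod_{s\ge1}(1-\rho(s)/m)\ge1/4$. Hence $\mathrm{OPT}(n)\ge nU^*/(4m)$.

Conversely, fix a feed and draw lifetimes as in Appendix B. Let $S_t$ be the set of items of the displays alive at $t$, including display $t$. Fix a topic, and let $I_t$ be the number of these displays that cover it.

Between any two steps at which the topic is gained, there is a step $t$ with $I_t\ge1$ after which all $I_t$ displays expire. The lifetimes are geometric, so given $I_t$ this has probability $m^{-I_t}$. If $I_t=1$, then $S_t$ covers the topic uniquely. Averaging over topics gives
$$\sum_tr_t(a_t)\le1+\frac1m\sum_t\mathbb E\,U(S_t)+\frac n{m^2}.$$

Simulate the agent of Theorem 4, draw fresh lifetimes, and output $S_t$ for a uniformly random $t\in[n]$. Then
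$$\mathbb E\,U(S_t)\ge\frac{\gamma U^*}4-\frac mn\big(R^\gamma(n)+1\big)-\frac1m.$$
For a polynomially large $n$, this is at least $\gamma U^*/8$. Independent repetitions give a constant-factor approximation with high probability. Thus NP $\subseteq$ BPP, which implies NP = RP. ∎

## E Proof for Cascading Lists

We may assume $K\delta<1$, since otherwise the bound is trivial. Order the displays by step and then by position. The click probability of a list is at most the sum of its attraction probabilities. The proofs of Lemmas 1 and 2, applied to these sums, give a distribution $q^*$ with
$$Kg(q^*\mid S)+g(S)/m\ge v\qquad\text{for all }S,$$
where $v\le1$ is defined as before.

**Learning stage.** Each copy of Exp3 is rewarded for clicks at its own position. Let $P_t$ be the click probability given $A_t$ and $M_t$. Every position is examined with probability at least $1-P_t$. Summing the $K$ external regret bounds against $q^*$ and using submodularity gives
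$$\mathbb E\sum_{t\le n_1}P_t+K\sqrt{2nL\ln L}\ge\mathbb E\sum_{t\le n_1}(1-P_t)\,Kg(q^*\mid M_t\cup A_t).$$
For $x\ge0$, we have $(1-P_t)x\ge\min\{x,1\}-P_t$. So each term on the right is at least $v-g(M_t\cup A_t)/m-P_t$.

Define $G$ as in Appendix B, with $M_t\cup A_t$ in place of $M_t$. The learning stage then earns at least
$$\tfrac12\Big(n_1(v-\mathbb EG/m)-K\sqrt{2nL\ln L}\Big).$$

**Replay stage.** Let $q$ be the empirical distribution of all $Kn_1$ displays. Then (6) holds with $Km$ in place of $m$. Two positions at distance $i$ are at least $\lfloor i/K\rfloor$ steps apart, so the true loads are stochastically at most the loads under $\rho_K$. A display from the learning stage is recalled with probability at most $K\delta$.

By the argument of Appendix B, the $K$ attraction probabilities of a list have expected sum at least $(1-K\delta)\beta G/m$. In the window variant, we show $M_t\cup A_t$ within $m$ steps and then rest for $m$ steps, which gives the same rate over each complete cycle.

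If the attraction probabilities of a list sum to $x$, then $x\le1$, and the click probability is at least $1-\exp(-x)\ge x/2$. The replay stage therefore earns at least $\frac12(n_1\mathbb EG/m-K\tau(n)-3)$.

Adding the two stages and using $n_1v\ge\gamma\,\mathrm{OPT}(n)-\tau(n)$ proves Theorem 5. ∎
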